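# Coherent modeling of longitudinal causal effects on binary outcomes: general treatments, confounders and effect scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal studies with a binary endpoint often involve continuous doses and unbounded biomarkers. Likelihood inference for a structural nested mean model (SNMM) calls for nuisance parameters that do not constrain the causal ones. Wang, Meng, Richardson and Robins (2023) found such parameters for the multiplicative SNMM with categorical time-varying variables. Their extension to continuous variables requires bounded ranges and a monotone outcome regression, and they left the specification of such models open. We give a variation independent parameterization for arbitrary confounder spaces, compact treatment spaces and any number of time points, with no monotonicity or boundedness condition on the parameters. We also show that for every link, including the identity, a complete nuisance parameter can be chosen variation independent of the whole vector of causal parameters. Along the way, we find the exact range of that vector and determine all sequences of links for which its components are variation independent of each other.

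## 1 Introduction

Many treatments are adjusted over time in response to laboratory measurements. Consider an anticoagulant whose dose $A_k$ is revised at visit $k$ after a clotting measurement $L_k$ is taken, and let $Y$ indicate bleeding at the end of the study. The measurement is affected by earlier doses and confounds later ones. The structural nested mean models (SNMMs) of Robins (1994) are designed for this situation. Their parameters, the blip functions, describe how the effect of each dose varies with the patient's history.

Because $Y$ is binary, separately specified causal and nuisance models may imply risks outside the unit interval. Richardson et al. (2017) resolved this conflict for a single binary treatment by taking the odds product as the nuisance parameter. Wang et al. (2023) treated the longitudinal multiplicative SNMM. Their Theorem 2 gives a variation independent parameterization when all time-varying treatments and confounders are binary, and their supplement extends it to categorical variables. Yin et al. (2022) covered a single treatment that is categorical, or continuous with a bounded monotone effect.

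Two problems remain. The first concerns continuous variables. The extension in the supplement of Wang et al. (2023) assumes bounded intervals and an outcome regression that is monotone in every treatment and time-varying confounder. As they explain, natural models for their parameters do not ensure this monotonicity. The frugal parameterization of Evans and Didelez (2024) accommodates continuous covariates, but for structural nested models its variation independence covers odds ratios, and risk ratios with an unbounded outcome. Those authors also note that extending the odds product approach to continuous variables is not obvious.

The second problem concerns the effect scale. Wang et al. (2023) showed that additive blips at different times constrain each other, and did not parameterize the additive model further. Zhao et al. (2026) considered mixed scales with two binary treatments, and gave one example in which variation independence holds and one in which it fails.

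In this paper we address both problems.

1. We parameterize the multiplicative SNMM by an unrestricted product space, for arbitrary confounder spaces and compact treatment spaces (Theorem 1). We require only measurability in the confounders and continuity in the treatments. Compactness cannot be dropped.
2. For arbitrary links, we construct a complete nuisance parameter that is variation independent of the vector of blips, and we compute the range of that vector (Theorem 2). The additive case is new even when all variables are binary.
3. We characterize the links for which the blips are variation independent of each other (Proposition 1).

We also study smoothness (Theorem 3). For Markov models we give a variant whose likelihood is computed without the Monte Carlo approximation used by Wang et al. (Proposition 2).

Several of our tools are borrowed. Recovering risks from an odds product by a monotone equation is due to Richardson et al. (2017) and Wang et al. (2023). Using the two extreme risks for a continuous treatment adapts an idea of Yin et al. (2022). Solving an integral equation for an intercept is the device of Heagerty (2002) and Robins and Rotnitzky (2004) for logistic models, where no boundary intervenes. Our backward recursions are of the kind used for optimal regimes (Murphy, 2003), and our tilting argument follows the convexity theory of exponential families (Barndorff-Nielsen, 1978). What we add is a way of nesting these steps so that each stage respects the constraints created by all later stages.

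Section 2 describes the problem and Section 3 states the results. Section 4 concerns estimation, and Section 5 is a discussion. Proofs are in the Supplementary Material.

## 2 Framework and problem description

### 2.1 Structural nested mean models on general state spaces

We observe $L_0,A_0,\ldots,L_K,A_K$ and then $Y\in\{0,1\}$. Each $L_k$ takes values in an arbitrary measurable space. Each $A_k$ takes values in a compact metric space $\mathcal A_k$ with at least two points, such as a finite set or an interval of doses. Every space has a reference point, written $0$. Histories are denoted by
$$h_k=(\bar l_k,\bar a_{k-1}),\qquad s_k=(h_k,a_k),\qquad\text{so that } h_{k}=(s_{k-1},l_k).$$
Let $p(s_K)=P(Y=1\mid s_K)$, and let $F_k(\cdot\mid s_{k-1})$ be the conditional law of $L_k$ for $k=1,\ldots,K$. The law of $L_0$ and the treatment mechanism are separate factors of the likelihood, so the object to be parameterized is $(p,F)$.

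A real function of a history is *regular* if it is measurable in the covariates for fixed treatments, and continuous in the treatments for fixed covariates. Any additional real argument is grouped with the treatments in this definition. A probability kernel is *regular* if it is measurable in the covariates and continuous in total variation in the treatments. By Scheffé's lemma, a kernel with a regular density is regular. **For finite treatment spaces, regular just means measurable.** Functions and kernels are defined at every history.

Write $\mathcal P$ for the regular functions $p$ with $0<p<1$, and $\mathcal F$ for the sequences $F=(F_1,\ldots,F_K)$ of regular kernels. Define
$$Q_K=p,\qquad m_k(h)=Q_k(h,0),\qquad Q_{k-1}(s)=\int m_k(s,l)\,F_k(dl\mid s). \tag{1}$$
Under consistency, sequential ignorability and positivity, the g-formula (Robins, 1986) identifies $Q_k(s_k)$ with $E[Y(\bar a_k,\mathbf 0)\mid h_k]$, the risk when treatment is withheld after time $k$. Our results are statements about the functionals (1).

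A *link* is a continuous, strictly increasing function $g_k:(0,1)\to\mathbb R$. Its limits $g_k(0)$ and $g_k(1)$ may be infinite. The *blip functions* are
$$\gamma_k(h,a)=g_k\{Q_k(h,a)\}-g_k\{m_k(h)\},\qquad k=0,\ldots,K. \tag{2}$$
The multiplicative SNMM has $g_k=\log$, and the additive SNMM has $g_k(x)=x$. Let $\Gamma$ be the set of all sequences $\gamma$ of regular functions with $\gamma_k(h,0)=0$.

### 2.2 Review of the existing parameterization

Parameters are *variation independent* if their joint range is the product of their separate ranges. Wang et al. (2023) set out three criteria for a coherent model:

- (I) the blips are variation independent of each other;
- (II) the nuisance parameters are variation independent of the blips;
- (III) together they are in bijection with $(p,F)$.

For $K=1$, with $l_0$ suppressed, their nuisance parameters are $F_1$, the covariate ratio $\phi(a_0,l_1)=p(a_0,l_1,0)/p(a_0,0,0)$, and the generalized odds product, which multiplies the odds of $p$ over all histories.

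This product is not defined for a continuous confounder, but replacing it would not be enough. Let the treatments be binary and let $L_1$ range over $\mathbb R$. The multiplicative blip $\gamma_1=a_1l_1$ is attained by $p=\operatorname{expit}\{(2a_1-1)l_1\}$, and $\phi\equiv1$ is attained by a constant $p$. Together they would give $p(a_0,l_1,1)=e^{l_1}p(a_0,0,0)$, which exceeds one for large $l_1$. Thus every parameterization that retains $\phi$ violates (II) in this setting.

## 3 Parameterizations of binary SNMMs

### 3.1 Variation independence of SNMM parameters

We begin with criterion (I).

**Proposition 1.** *Let $K\ge1$.*

*(a) The blips $\gamma_0,\ldots,\gamma_K$ are variation independent if and only if at least one of the following holds:*

- *(i) $g_k(0)=-\infty$ for all $k$;*
- *(ii) $g_k(1)=+\infty$ for all $k$;*
- *(iii) $g_1,\ldots,g_K$ map $(0,1)$ onto $\mathbb R$.*

*(b) If $\mathcal A_j$ is instead a non-compact metric space for some $j<K$, then the multiplicative blips are variation dependent.*

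Part (a) contains Proposition 1 of Wang et al. (2023), which concerns the log and identity links. It shows, for example, that risk ratios and odds ratios can be mixed freely over time. A risk difference at time 0 can be followed by odds ratios. A risk ratio cannot be combined with a survival ratio at another time, in line with the example of Zhao et al. (2026).

To describe the joint range of the blips, we track which values of $m_k(h)$ they permit. Start from $q_K^-=0$ and $q_K^+=1$. Given $q_k^\pm$, put
$$I_k(h)=\bigl\{m\in(0,1):\ g_k\{q_k^-(h,a)\}<g_k(m)+\gamma_k(h,a)<g_k\{q_k^+(h,a)\}\text{ for all }a\in\mathcal A_k\bigr\}. \tag{3}$$
If every $I_k(h)$ is nonempty, let $m_k^-(h)$ and $m_k^+(h)$ be its infimum and supremum, and continue with
$$q_{k-1}^\pm(s)=\int m_k^\pm(s,l)\,F_k(dl\mid s). \tag{4}$$
The integrands are shown to be measurable in Section S2. We call $(\gamma,F)\in\Gamma\times\mathcal F$ *feasible* if $I_k(h)$ is nonempty for all $h$ and all $k=K,\ldots,0$.

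### 3.2 Parameterization for the multiplicative SNMM: The two time points case

Let $K=1$, let the treatments be binary, and suppress $l_0$. Write $\mathrm{OP}(a_0,l_1)$ for the product of the odds of $p(a_0,l_1,0)$ and $p(a_0,l_1,1)$. In addition to $F_1$, we use the nuisance parameters
$$\beta_1(a_0,l_1)=\frac12\log\frac{\mathrm{OP}(a_0,l_1)}{\mathrm{OP}(a_0,0)},\qquad \beta_0=\frac14\log\{\mathrm{OP}(0,0)\,\mathrm{OP}(1,0)\}.$$

To see the idea, suppose that $\mathrm{OP}(a_0,0)$ were known. Then $\beta_1$ and $\gamma_1$ would give an odds product and a relative risk at every $l_1$. By Richardson et al. (2017), these determine two valid risks, however extreme $l_1$ may be. As $\mathrm{OP}(a_0,0)$ increases from $0$ to $\infty$, the resulting $Q_0(a_0)$ increases from $0$ to $q_0^+(a_0)$. The blip $\gamma_0$ therefore confines the two unknown odds products to an increasing curve, and $\beta_0$ selects one point on that curve.

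### 3.3 Parameterization for the multiplicative SNMM: The general case

For a continuous function $x$ on $\mathcal A_k$, define its center by
$$C_k(x)=\begin{cases}|\mathcal A_k|^{-1}\sum_a x(a)&\text{if $\mathcal A_k$ is finite},\\ \tfrac12(\max x+\min x)&\text{otherwise.}\end{cases}$$
Starting from the log odds, we alternately center over a treatment and set a covariate to its reference value:
$$\lambda_K=\operatorname{logit}p,\qquad \rho_k(h)=C_k\{\lambda_k(h,\cdot)\},\qquad \lambda_{k-1}(s)=\rho_k(s,0). \tag{5}$$
The *nested odds product* parameters are
$$\beta_0=\rho_0,\qquad \beta_k(s,l)=\rho_k(s,l)-\rho_k(s,0),\quad k=1,\ldots,K. \tag{6}$$
They depend on $p$ alone and are the same for all links. Let $\mathcal B$ be the set of all sequences $\beta$ of regular functions with $\beta_k(s,0)=0$ for $k\ge1$.

**Theorem 1.** *For any links, the map $(p,F)\mapsto(\gamma,\beta,F)$ is a bijection from $\mathcal P\times\mathcal F$ onto*
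$$\{(\gamma,\beta,F)\in\Gamma\times\mathcal B\times\mathcal F:\ (\gamma,F)\text{ is feasible}\}.$$
*For the multiplicative SNMM, and more generally under condition (i) or (ii) of Proposition 1, every pair is feasible. The map is then a bijection onto $\Gamma\times\mathcal B\times\mathcal F$, and $\gamma_0,\ldots,\gamma_K,\beta_0,\ldots,\beta_K,F_1,\ldots,F_K$ are variation independent.*

For example, let $A_k\in[0,1]$, and let $L_k$ be Gaussian with a mean linear in the history and a fixed nonsingular covariance. With the log link, take
$$\gamma_k=a_k(\alpha_0+\alpha_1^Tl_k)+\alpha_2a_k^2,\qquad \beta_0=b_0+b_1^Tl_0,\qquad \beta_k=b_2^Tl_k\quad(k\ge1).$$
The relative risks may be unbounded and non-monotone in the dose. Nevertheless, every value of the coefficients defines exactly one $p\in\mathcal P$.

Since $F$ is unrestricted, earlier outcomes can be modeled at the same time. Suppose that $L_t=(Y_t,Z_t)$ with $Y_t$ binary for $1\le t\le K$, and put $Y_{K+1}=Y$. Let $p_t(s_{t-1})\in(0,1)$ be the conditional risk of $Y_t$. Let $J_t$ be the law of $Z_t$ given $(s_{t-1},y_t)$. Assume that all are regular.

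**Corollary 1.** *The multiplicative blips and nested odds products of all the outcomes $Y_1,\ldots,Y_{K+1}$, together with $J_1,\ldots,J_K$, form a bijective, variation independent parameterization of $(p_1,\ldots,p_{K+1},J_1,\ldots,J_K)$.*

### 3.4 Parameterization for the additive SNMM and other links

For the additive SNMM, the blips also constrain $F$. Let $K=1$, let all variables be binary, and take $\gamma_0=0$ and $\gamma_1=0.8\,a_1l_1(1-2a_0)$. By (3) and (4), feasibility is equivalent to
$$P(L_1=1\mid A_0=0)+P(L_1=1\mid A_0=1)<1.25.$$
To meet criterion (II), we must therefore reparameterize the covariate law as well.

Fix probability measures $\mu_1,\ldots,\mu_K$ on the covariate spaces. Let $\mathcal F_\mu$ consist of those $F\in\mathcal F$ for which every $F_k(\cdot\mid s)$ has the same null sets as $\mu_k$. Examples are positive probabilities on a countable set and positive Lebesgue densities. Replace (4) by
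$$q_{k-1}^-(s)=\operatorname*{ess\,inf}_{l\sim\mu_k}m_k^-(s,l),\qquad q_{k-1}^+(s)=\operatorname*{ess\,sup}_{l\sim\mu_k}m_k^+(s,l). \tag{7}$$
Let $\Gamma_\mu$ be the set of $\gamma\in\Gamma$ for which (3) and (7) produce only nonempty sets.

The following algorithm uses a kernel $G$ as a nuisance parameter. With $\epsilon=0$ it returns $F=G$ and inverts the map of Theorem 1. With $\epsilon=1$ it tilts $G$ toward the covariate values that can support the required risk.

---

**Algorithm 1.** Compute $(p,F)$ from $(\gamma,\beta,G)$, for $\epsilon\in\{0,1\}$.

*Backward pass.* Set $U_K(s,t)=\operatorname{expit}t$. For $k=K,\ldots,0$:

1. For each $h$ and $r\in\mathbb R$, find $m\in(0,1)$ and a continuous $x:\mathcal A_k\to\mathbb R$ such that
$$g_k\{U_k(h,a,x(a))\}=g_k(m)+\gamma_k(h,a)\ \text{ for all }a,\qquad C_k(x)=r. \tag{8}$$
Write $M_k(h,r)=m$ and $X_k(h,a,r)=x(a)$.

2. If $k\ge1$, put $N_k(s,l,t)=M_k\{(s,l),\,t+\beta_k(s,l)\}$ and $\Psi_k(s,l,t)=\int_0^tN_k(s,l,u)\,du$. Define
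$$G_k^t(dl\mid s)\propto e^{\epsilon\Psi_k(s,l,t)}G_k(dl\mid s),\qquad U_{k-1}(s,t)=\int N_k(s,l,t)\,G_k^t(dl\mid s), \tag{9}$$
where $G_k^t$ is normalized to be a probability measure.

*Forward pass.* Set $\rho_0=\beta_0$. For $k=0,\ldots,K$, put $\lambda_k(h,a)=X_k\{h,a,\rho_k(h)\}$. If $k<K$, also put
$$\rho_{k+1}(s,l)=\lambda_k(s)+\beta_{k+1}(s,l),\qquad F_{k+1}(\cdot\mid s)=G_{k+1}^{\lambda_k(s)}(\cdot\mid s).$$
Return $p=\operatorname{expit}\lambda_K$ and $F$.

---

**Theorem 2.** *For any links and any $\mu$, Algorithm 1 with $\epsilon=1$ is a bijection*
$$\Gamma_\mu\times\mathcal B\times\mathcal F_\mu\longrightarrow\mathcal P\times\mathcal F_\mu,\qquad(\gamma,\beta,G)\mapsto(p,F).$$
*The output has blips $\gamma$ and nested odds products $\beta$. Hence $\Gamma_\mu$ is the exact range of the blips over $\mathcal P\times\mathcal F_\mu$, and $\gamma$, $\beta$ and $G$ are variation independent.*

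Criteria (II) and (III) can thus be met on every scale. Only (I) can fail, and Proposition 1 says when it does.

For instance, consider additive blips $\gamma_k=\alpha_ka_k$, with $\mathcal A_k=\{0,1\}$ or $[0,1]$. Then
$$I_k=\Bigl(\sum_{j\ge k}\max(-\alpha_j,0),\ 1-\sum_{j\ge k}\max(\alpha_j,0)\Bigr).$$
The only restriction on the entire model is $\sum_k|\alpha_k|<1$.

The kernel $G$ has a simple meaning when $K=1$ and $\gamma_1=0$. In that case $G_1\propto(1-p+pe^{-\lambda_0})F_1$. This is the covariate law under case-control sampling that makes the odds equal to one at the reference covariate value.

*Remark.* For a continuous covariate, one may prefer a reference that is unaffected by changes on a null set. Evaluation of a function $f(l)$ at $l=0$ in (5), (6) and the definition of $\mathcal B$ can be replaced by the root $t$ of $\int\tanh\{f(l)-t\}\,\mu_k(dl)=0$. The proofs of Theorems 1 and 2 use only that this operation preserves regularity and commutes with adding a constant.

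### 3.5 Smoothness of the parameterization

**Theorem 3.**

*(a) Suppose that all state spaces are finite, each $\mu_k$ has full support, and the links are $C^\infty$ with positive derivatives. Then the bijection of Theorem 2, and that of Theorem 1 restricted to $F\in\mathcal F_\mu$, are $C^\infty$ diffeomorphisms between open sets.*

*(b) Consider the multiplicative SNMM with finite treatment spaces and arbitrary covariate spaces. Fix $F^0\in\mathcal F$, and let $F_k\propto e^{f_k}F_k^0$ with $f_k(s,l)$ bounded and measurable. Then*
$$(\operatorname{logit}p,\ f)\mapsto(\gamma,\beta,f)$$
*is a $C^\infty$ diffeomorphism from the bounded measurable pairs onto the bounded measurable triples with $\gamma\in\Gamma$ and $\beta\in\mathcal B$. Both spaces carry the supremum norm.*

*(c) Consider the multiplicative model with $K=0$, no covariates and $\mathcal A_0=[0,1]$. There is no continuously Fréchet differentiable map $\sigma:\Gamma\to C[0,1]$, in the supremum norm, such that $\operatorname{expit}\sigma(\gamma)$ has blip $\gamma$ for every $\gamma$.*

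The center $C_k$ is not differentiable when $\mathcal A_k$ is infinite. Part (c) shows that no other nuisance parameter restores smoothness over the class of all continuous dose-response curves. Indeed, holding such a variation independent nuisance parameter fixed would produce a map $\sigma$.

## 4 Estimation

### 4.1 Maximum likelihood estimation

Given models for $\gamma$, $\beta$ and $G$, Algorithm 1 yields $p$ and $F$, and hence a likelihood. For the multiplicative SNMM its maximization involves no compatibility constraint. For the additive SNMM the only constraint is $\gamma\in\Gamma_\mu$.

The nested equations can be costly when $K$ is large. The generalized odds product has a related difficulty: it involves $2^{2K+1}$ terms, which Wang et al. (2023) subsample even under a Markov assumption. The intervals (3) give an alternative.

Consider the log link with finite treatment spaces. Here $I_k(h)=(0,m_k^+(h))$, where $m_k^+(h)=\min_aq_k^+(h,a)e^{-\gamma_k(h,a)}$. Define either
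$$S_k(h,r)=m_k^+(h)\operatorname{expit}r, \tag{10}$$
or, with $\tau=e^r$ and $V_K=1$,
$$S_k(h,r)=\Bigl[\sum_a\Bigl\{\frac{e^{\gamma_k(h,a)}}{V_k(h,a,r)}\Bigr\}^{\tau}\Bigr]^{-1/\tau},\qquad V_{k-1}(s,r)=\int S_k\{(s,l),r\}\,F_k(dl\mid s). \tag{11}$$
Let $\tilde\rho_k(h)$ solve $S_k(h,r)=m_k(h)$, and form $\tilde\beta$ from $\tilde\rho$ as in (6).

**Proposition 2.** *With either choice, $(p,F)\mapsto(\gamma,\tilde\beta,F)$ is a bijection from $\mathcal P\times\mathcal F$ onto $\Gamma\times\mathcal B\times\mathcal F$. With (11), finite covariate spaces and positive kernels, it is a $C^\infty$ diffeomorphism.*

*Suppose further that all variables have a fixed finite number of levels, and that $\gamma_k$, $F_{k+1}$ and $\tilde\beta_{k+1}$ depend on $s_k$ only through $(l_k,a_k)$. Then a subject's risk is found by solving $K$ monotone scalar equations. Evaluating one equation takes $O(1)$ operations under (10), after one shared pass of cost $O(K)$. It takes $O(K)$ operations under (11).*

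### 4.2 Doubly robust estimation

For the log and identity links, doubly robust g-estimation uses working models for the treatment mechanism and for $m_0,\ldots,m_K$ (Robins, 1994; Wang et al., 2023). Algorithm 1 supplies $m_k=M_k(h_k,\rho_k)$. By Theorems 1 and 2, these working models and the blip model always come from a single law. They can therefore all be correct at once, including with unbounded confounders and on the additive scale.

## 5 Discussion

For the multiplicative SNMM, coherent modeling of a binary outcome needs neither categorical confounders nor monotonicity. For the additive SNMM, the dependence among the blips found by Wang et al. (2023) is the only obstruction, since the nuisance parameters can always be freed from the blips.

Our results concern parameterization, and we have not studied the sampling behavior of the resulting estimators. With continuous confounders, Algorithm 1 requires numerical integration. Theorem 3(b) covers bounded parameter functions. For unbounded functions or continuous treatments, the likelihood is well defined, but its differentiability must be checked in the model at hand.

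# Supplementary Material

## S1 Two lemmas

We first record the operations that preserve regularity. A regular function is jointly measurable, because its continuous arguments lie in separable metric spaces. Substituting a regular function for a real argument therefore preserves regularity. Maximizing or minimizing over a treatment does too: continuity follows from compactness, and measurability from restricting to a countable dense set.

Next, suppose that probability measures $G_n$ converge to $G$ in total variation, and that $w_n\to w$ pointwise with $|w_n|\le B$. Then
$$\|w_nG_n-wG\|\le B\|G_n-G\|+\int|w_n-w|\,dG\longrightarrow0.$$
Consequently, integrating a bounded regular function against a regular kernel gives a regular function. Likewise, tilting a regular kernel by $e^{w(s,l)}$ gives a regular kernel, provided $w$ is regular and $|w(s,l)|\le b(s)$ for a regular $b$. In particular, all functions in (1), (2), (5) and (6) are regular.

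The center $C=C_k$ is nondecreasing and satisfies $C(x+c)=C(x)+c$. It is therefore continuous in the supremum norm. With $\kappa=1/|\mathcal A_k|$ in the finite case and $\kappa=1/2$ otherwise,
$$\kappa\max x+(1-\kappa)\min x\ \le\ C(x)\ \le\ (1-\kappa)\max x+\kappa\min x. \tag{S1}$$
We omit the time index in the lemmas.

**Lemma S1.** *Let $U(h,a,t)\in(0,1)$ be regular and strictly increasing in $t$, with limits $q^\pm(h,a)$ as $t\to\pm\infty$. Let $\gamma$ be regular with $\gamma(h,0)=0$. Suppose that $I(h)$ in (3) is nonempty for every $h$. Then (8) has a unique solution for every $(h,r)$. The functions $M$ and $X$ are regular, and $M(h,\cdot)$ is an increasing bijection from $\mathbb R$ onto $I(h)$.*

*Proof.* For given $(h,a,m)$, the first equation of (8) has at most one root, which we call $x_m(a)$. The root exists for all $a$ exactly when $m\in I(h)$.

Fix the covariates in $h$, and let $z$ denote its treatments. For real $t<t'$, the root exists and lies in $(t,t')$ if and only if
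$$g\{U(h,a,t)\}<g(m)+\gamma(h,a)<g\{U(h,a,t')\}. \tag{S2}$$
This is an open condition on $(z,a,m)$. So the root has an open domain and is continuous there. Since $\mathcal A$ is compact, the set $E=\{(z,m):m\in I(h)\}$ is open, and $(z,m)\mapsto x_m$ is continuous on $E$ in the supremum norm.

It follows that $I(h)$ is an open interval and that $R(h,m)=C(x_m)$ is continuous on $E$. If $m<m'$ lie in $I(h)$, then $x_{m'}-x_m$ has a positive minimum. Hence $R$ is strictly increasing in $m$.

Let $u=\sup I(h)$. Suppose that, for some finite $n$, we had $x_m(a)\le n$ for all $a$ and all $m\in I(h)$. Then
$$g(m)+\gamma(h,a)\le g\{U(h,a,n)\}<g\{q^+(h,a)\}.$$
Taking $a=0$ gives $u\le U(h,0,n)<1$. Letting $m\uparrow u$ shows that $u$ satisfies the upper inequalities in (3). It satisfies the lower ones because smaller values do. So $u\in I(h)$, which contradicts openness.

Therefore $\max x_m\to\infty$ as $m\uparrow u$. Since $\min x_m$ is increasing, (S1) gives $R\to\infty$. The symmetric argument gives $R\to-\infty$ at the lower endpoint. Thus $R(h,\cdot)$ is an increasing bijection from $I(h)$ onto $\mathbb R$. Its inverse is $M(h,\cdot)$, and (8) has a unique solution.

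For continuity, take $c<M(h,r)<c'$ with $c,c'\in I(h)$. The conditions $c,c'\in I(h)$ and $R(h,c)<r<R(h,c')$ persist under small changes of $(z,r)$. So $M$ is continuous, and so is $X(h,a,r)=x_{M(h,r)}(a)$.

For measurability, fix $z$ and $m$. We have $m\in I(h)$ exactly when, for some integer $n$, (S2) holds for all $a$ with $(t,t')=(-n,n)$. By compactness this says that two minima over $a$ are positive, which is a measurable condition on the covariates. On this set $x_m(a)$ is measurable by (S2), and hence so is $R(h,m)$. Finally,
$$\{M(h,r)>c\}=\bigcup_{m\in\mathbb Q,\ m>c}\{m\in I(h),\ R(h,m)<r\},$$
and $\{X<t\}=\{g(M)+\gamma<g(U(h,a,t))\}$. ∎

**Lemma S2.** *Let $N(s,l,t)\in(0,1)$ be regular and strictly increasing in $t$, with limits $m^\pm(s,l)$ as $t\to\pm\infty$. Let $G$ be a regular kernel. Then $U(s,t)$ in (9) is regular, takes values in $(0,1)$, and is strictly increasing in $t$. If $\epsilon=0$, its limits are $\int m^\pm\,dG$. If $\epsilon=1$, they are $\operatorname{ess\,inf}m^-$ and $\operatorname{ess\,sup}m^+$ under $G(\cdot\mid s)$.*

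*Proof.* The function $\Psi$ is regular and $|\Psi|\le|t|$. The numerator and normalizing constant in (9) thus have integrands that are bounded locally uniformly in $t$, and regularity follows as above. Clearly $0<U<1$. For $\epsilon=0$, strict monotonicity is immediate and the limits follow by dominated convergence.

Let $\epsilon=1$, fix $s$, and put $W(t)=\log\int e^{\Psi(l,t)}G(dl)$. Differentiation under the integral gives $W'=U$. Each $\Psi(l,\cdot)$ is strictly convex, so $W$ is strictly convex by Hölder's inequality. Hence $U$ is strictly increasing, and its limits equal those of $W(t)/t$.

We have $\operatorname{ess\,inf}m^-\le U\le\operatorname{ess\,sup}m^+$. Conversely, for any set $B$ with $G(B)>0$, Jensen's inequality gives
$$W(t)\ge\log G(B)+\frac1{G(B)}\int_B\Psi(l,t)\,G(dl).$$
Also $\Psi(l,t)/t\to m^\pm(l)$ boundedly as $t\to\pm\infty$. For $c<\operatorname{ess\,sup}m^+$, take $B=\{m^+>c\}$ and divide by $t>0$. This gives $\lim_{t\to\infty}U\ge c$. For $c>\operatorname{ess\,inf}m^-$, take $B=\{m^-<c\}$ and divide by $t<0$. This gives $\lim_{t\to-\infty}U\le c$. ∎

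## S2 Proof of Theorems 1 and 2

We treat the theorems together. For Theorem 1, take $\epsilon=0$ and $G\in\mathcal F$, and define $q_k^\pm$ by (4) with $F=G$. For Theorem 2, take $\epsilon=1$ and $G\in\mathcal F_\mu$, and use (7). Call an input $(\gamma,\beta,G)$ *admissible* if all the resulting sets $I_k(h)$ are nonempty. This condition does not involve $\beta$. When $\epsilon=1$, it does not involve $G$ either.

*Step 1: the algorithm is defined exactly on the admissible inputs.* The function $U_K$ is regular and strictly increasing in $t$, with limits $q_K^\pm$. Suppose that the same holds for $U_k$. If some $I_k(h)$ is empty, then (8) has no solution at that $h$.

Otherwise Lemma S1 applies. It shows that $M_k$ is regular and strictly increasing, with limits $m_k^\pm$. In particular, these limits are measurable. For $k\ge1$, the function $N_k$ has the same properties. Lemma S2 then shows that $U_{k-1}$ is regular and strictly increasing, with limits $q_{k-1}^\pm$. This completes the induction.

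For an admissible input, the forward pass gives regular functions. Its tilts satisfy $|\Psi_k(s,l,\lambda_{k-1}(s))|\le|\lambda_{k-1}(s)|$. So each $F_k$ is regular and has the same null sets as $G_k$.

*Step 2: the output has parameters $\gamma$ and $\beta$.* By (8), the forward pass satisfies $C_k\{\lambda_k(h,\cdot)\}=\rho_k(h)$. It also satisfies $\rho_k(s,0)=\lambda_{k-1}(s)$, since $\beta_k(s,0)=0$. These functions therefore coincide with those defined from $p$ in (5), and (6) returns $\beta$.

We show by backward induction that
$$Q_k(s)=U_k\{s,\lambda_k(s)\}. \tag{S3}$$
This holds for $k=K$. If it holds at $k$, then (8) gives
$$g_k\{Q_k(h,a)\}=g_k\{M_k(h,\rho_k(h))\}+\gamma_k(h,a).$$
Setting $a=0$ yields $m_k(h)=M_k\{h,\rho_k(h)\}$, so the blip at time $k$ is $\gamma_k$. For $k\ge1$ we also obtain $m_k(s,l)=N_k\{s,l,\lambda_{k-1}(s)\}$. Integrating against $F_k=G_k^{\lambda_{k-1}}$ gives (S3) at $k-1$.

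*Step 3: every $(p,F)$ is an output.* Take $p\in\mathcal P$, and take $F\in\mathcal F$ if $\epsilon=0$ or $F\in\mathcal F_\mu$ if $\epsilon=1$. Define $Q,m,\gamma,\lambda,\rho,\beta$ by (1), (2), (5) and (6). We construct $G_K,\ldots,G_1$ while running the backward pass.

Suppose that $U_k$ has been obtained and satisfies (S3), as is true for $k=K$. Then $q_k^-<Q_k<q_k^+$, so (2) gives $m_k(h)\in I_k(h)$. Hence Lemma S1 applies. The pair $(m_k(h),\lambda_k(h,\cdot))$ solves (8) with $r=\rho_k(h)$. By uniqueness,
$$m_k(h)=M_k\{h,\rho_k(h)\},\qquad \lambda_k(h,a)=X_k\{h,a,\rho_k(h)\}. \tag{S4}$$

For $k\ge1$, the function $\Psi_k$ depends only on $\gamma$, $\beta$ and $G_{k+1},\ldots,G_K$. We may therefore define
$$G_k(dl\mid s)\propto\exp[-\epsilon\Psi_k\{s,l,\lambda_{k-1}(s)\}]\,F_k(dl\mid s). \tag{S5}$$
This kernel is regular, has the same null sets as $F_k$, and satisfies $G_k^{\lambda_{k-1}}=F_k$. Since $\rho_k=\lambda_{k-1}+\beta_k$, integrating the first identity in (S4) gives (S3) at $k-1$.

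The input so constructed is admissible. By (S4), its forward pass reproduces $\lambda_0,\ldots,\lambda_K$, and hence $(p,F)$.

*Step 4: the input is unique.* By Step 2, the output determines $\gamma$, $\beta$ and every $\lambda_k$. Any input with that output must satisfy (S5). This determines $G_K,\ldots,G_1$ in turn. We have proved Theorem 2 and the first assertion of Theorem 1.

*Step 5: feasibility under (i) or (ii).* Suppose that the backward pass has reached $U_k$, that $q_k^-\equiv0$, and that $g_k(0)=-\infty$. The lower inequalities in (3) then hold automatically. The upper inequalities hold whenever
$$g_k(m)\le\min_a\bigl[g_k\{U_k(h,a,0)\}-\gamma_k(h,a)\bigr].$$
The minimum is finite by compactness. So $I_k(h)$ contains all sufficiently small positive $m$. It follows that $m_k^-\equiv0$ and, if $k\ge1$, that $q_{k-1}^-\equiv0$. Under (i), induction shows that every input is admissible. Under (ii), the symmetric argument applies with $q_k^+\equiv1$. ∎

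**Proof of Corollary 1.** The parameters of $Y_t$ depend only on $(p_t,F_1,\ldots,F_{t-1})$. Given these kernels, Theorem 1 with horizon $t-1$ shows that each choice of blips and nested odds products determines exactly one $p_t$. For $t\le K$, the pair $(p_t,J_t)$ then determines a regular $F_t$. Induction on $t$ proves the claim. ∎

## S3 Proof of Proposition 1

*Sufficiency in (a).* Theorem 1 covers (i) and (ii). Under (iii), both arguments of Step 5 apply at every $k\ge1$. Hence $I_k(h)=(0,1)$ for $k\ge1$, and $(q_0^-,q_0^+)=(0,1)$. Feasibility is then a condition on $\gamma_0$ alone, so the joint range is a product.

*Necessity in (a).* For each $k$, choose a continuous $\chi_k:\mathcal A_k\to[0,1]$ that vanishes at $0$ and attains the value $1$. Suppose that (i)–(iii) all fail. The sets $\{k:g_k(1)<\infty\}$ and $\{k:g_k(0)>-\infty\}$ are then nonempty, and their union is not $\{0\}$. One of two cases must occur.

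*Case 1: there are $i\ne j$ with $g_i(1)<\infty$ and $g_j(0)>-\infty$.* Put
$$\gamma_i=\{g_i(1)-g_i(1/2)\}\chi_i(a_i),\qquad \gamma_j=\{g_j(0)-g_j(1/2)\}\chi_j(a_j).$$
The first is attained by $p=g_i^{-1}\{g_i(1/4)+\gamma_i\}$, and the second by $p=g_j^{-1}\{g_j(3/4)+\gamma_j\}$. The first forces $m_i<1/2$ everywhere, and hence $m_0<1/2$ by (1). The second forces $m_j>1/2$ everywhere, and hence $m_0>1/2$. They cannot be attained together.

*Case 2: some $g_k$ with $k\ge1$ is bounded.* Put
$$d(a_0)=\{1-\chi_0(a_0)\}g_k(1)+\chi_0(a_0)g_k(0)-g_k(1/2),\qquad \gamma_k=d(a_0)\chi_k(a_k).$$
Since $|d|<g_k(1)-g_k(0)$, this blip is attained by
$$p=g_k^{-1}\bigl[\tfrac12\{g_k(0)+g_k(1)\}+d(a_0)\{\chi_k(a_k)-\tfrac12\}\bigr].$$
It forces $m_k<1/2$ when $a_0=0$, and $m_k>1/2$ when $\chi_0(a_0)=1$. By (1), the same inequalities hold for $Q_0$. This excludes $\gamma_0\equiv0$, which is attained by a constant $p$.

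*Part (b).* A non-compact metric space carries an unbounded continuous function $w\ge0$. The blip $\gamma_K=w(a_j)\chi_K(a_K)$ is attained by $p=\tfrac12\exp[w(a_j)\{\chi_K(a_K)-1\}]$. It forces $m_K<e^{-w(a_j)}$, and so $Q_j(h_j,a_j)<e^{-w(a_j)}$. If also $\gamma_j\equiv0$, then $m_j\le\inf_a e^{-w(a)}=0$, which is impossible. ∎

## S4 Proof of Theorem 3

*Part (a).* Regard $\omega=(\gamma,\beta,G)$ as a point of an open subset of Euclidean space. Suppose that the backward pass reaches $U_k$ on an open set of $\omega$, and that $U_k$ is smooth in $(\omega,t)$ with $\partial_tU_k>0$. This is true for $k=K$.

By (S2), nonemptiness of the finitely many sets $I_k(h)$ is an open condition on $\omega$. The implicit function theorem shows that $x_m(a)$ and $R(h,m)$ are smooth, with positive derivatives in $m$. A second application shows that $M_k$ and $X_k$ are smooth, with $\partial_rM_k>0$. Then $U_{k-1}$ is smooth, and
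$$\partial_tU_{k-1}=E_{G_k^t}(\partial_tN_k)+\epsilon\operatorname{Var}_{G_k^t}(N_k)>0.$$
By induction, the admissible set is open and Algorithm 1 is smooth on it. Its inverse is composed of (1), (2), (5), (6) and (S5), and is also smooth.

*Part (b).* If $\operatorname{logit}p$ is bounded, then all $Q_k$ and $m_k$ are bounded away from $0$ and $1$. So $\gamma$ and $\beta$ are bounded.

Conversely, let $|\gamma_k|,|\beta_k|\le B$ for all $k$, and put $D_k=2B(K-k)$. We claim that
$$|\log U_k(s,t)-\log\operatorname{expit}t|\le D_k.$$
This holds at $K$. Suppose that it holds at $k$. The values $X_k(h,a,r)$ have mean $r$, so one is at most $r$ and one is at least $r$. Using these two treatments in (8) gives $|\log M_k(h,r)-\log\operatorname{expit}r|\le D_k+B$. Since $\log\operatorname{expit}$ is 1-Lipschitz, the claim follows at $k-1$.

Equation (8) now gives
$$\operatorname{expit}X_k(h,a,r)\ge e^{-2D_k-2B}\operatorname{expit}r.$$
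For bounded $r$, this bounds $X_k$ uniformly from below. It is then also bounded from above, because its mean over the finite set $\mathcal A_k$ is $r$. The forward pass therefore gives a bounded $\lambda_K$. By Theorem 1, the map in (b) is a bijection.

The map is composed of bounded linear operators, products, and pointwise applications of smooth functions on compact subsets of their domains. It is therefore $C^\infty$. Since $f$ is carried over unchanged, it remains to show that the partial derivative in $\lambda_K=\operatorname{logit}p$ is bijective.

Use dots for increments, and put $\dot\lambda_{-1}=0$. Take bounded $\dot\gamma\in\Gamma$ and $\dot\beta\in\mathcal B$. Their preimages correspond to the bounded solutions of
$$\dot Q_K=p(1-p)\dot\lambda_K,\qquad \frac{\dot Q_k}{Q_k}=\frac{\dot m_k}{m_k}+\dot\gamma_k,\qquad \dot Q_{k-1}=\int\dot m_k\,dF_k\quad(k\ge1),$$
$$C_k(\dot\lambda_k)=\dot\rho_k=\dot\lambda_{k-1}+\dot\beta_k.$$

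We eliminate variables backward in time. Suppose that $\dot Q_k=c_k\dot\lambda_k+e_k$, where $c_k>0$ is bounded away from $0$ and $\infty$, and $e_k$ is a bounded linear function of $(\dot\gamma,\dot\beta)$. This holds at $K$. Then
$$\dot\lambda_k=\{Q_k(\dot m_k/m_k+\dot\gamma_k)-e_k\}/c_k.$$
The equation $C_k(\dot\lambda_k)=\dot\rho_k$ becomes
$$\dot m_k=d_k\dot\rho_k+e_k',\qquad d_k=m_k/C_k(Q_k/c_k),$$
where $e_k'$ is again bounded and linear in $(\dot\gamma,\dot\beta)$. Integrating gives the assumed form at $k-1$, with $c_{k-1}=\int d_k\,dF_k$.

Each substitution is reversible. Starting from $\dot\rho_0=\dot\beta_0$ and working forward therefore gives exactly one bounded solution. The inverse function theorem in Banach spaces completes the proof.

*Part (c).* We use a theorem of Leach and Whitfield (1972): a separable real Banach space with nonseparable dual admits no continuously Fréchet differentiable real function with bounded nonempty support.

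Here $\Gamma=\{\gamma\in C[0,1]:\gamma(0)=0\}$ is separable. Its dual is not, since evaluations at distinct points of $(0,1]$ are at distance 2. Suppose that $\sigma$ exists, and write $p_\gamma=\operatorname{expit}\sigma(\gamma)$. Since $p_\gamma(0)e^{\gamma(a)}<1$ for all $a$, the continuously differentiable function
$$H(\gamma)=-\log p_\gamma(0)-\log p_{-\gamma}(0)$$
satisfies $H(\gamma)>\max\gamma-\min\gamma\ge\|\gamma\|_\infty$. Choose a smooth $\psi:\mathbb R\to\mathbb R$ that equals $1$ at $H(0)$ and vanishes on $[H(0)+1,\infty)$. Then $\psi\circ H$ has bounded nonempty support, a contradiction. ∎

## S5 Proof of Proposition 2

We first show that $S_k(h,\cdot)$ is a continuous increasing bijection from $\mathbb R$ onto $(0,m_k^+(h))$. This is clear for (10).

For (11), suppose that $V_k\in(0,1]$ is continuous and nondecreasing in $r$, with limit $q_k^+$ as $r\to\infty$. This is true at $K$. For a positive vector $y$ with at least two entries, $(\sum_ay_a^\tau)^{1/\tau}$ has a negative derivative in $\tau$ and tends to $\max_ay_a$ as $\tau\to\infty$. Hence $S_k$ is continuous and strictly increasing, with limit $\min_aq_k^+e^{-\gamma_k}=m_k^+$. Also
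$$S_k(h,r)\le|\mathcal A_k|^{-1/\tau}\max_ae^{-\gamma_k(h,a)}\longrightarrow0\qquad\text{as }r\to-\infty.$$
Since $0<S_k\le1$, dominated convergence gives the induction hypothesis for $V_{k-1}$.

By Step 3 of Section S2, $m_k(h)\in I_k(h)$. So $\tilde\beta$ is well defined, and it is measurable because $S_k$ is measurable in $h$ and monotone in $r$.

Conversely, take any $(\gamma,\tilde\beta,F)$ and set $m_0=S_0(h_0,\tilde\beta_0)$. Given $m_k\in I_k$, put $Q_k=m_ke^{\gamma_k}\in(0,q_k^+)$. For $k<K$, solve
$$\int S_{k+1}\{(s,l),\,t+\tilde\beta_{k+1}(s,l)\}\,F_{k+1}(dl\mid s)=Q_k(s). \tag{S6}$$
The left side is continuous and strictly increasing in $t$, with limits $0$ and $q_k^+(s)$. There is thus a unique root, and it is measurable in $s$. Let $m_{k+1}(s,l)$ be the integrand at that root. Finally, put $p=Q_K\in(0,1)$.

By construction, (1) and (2) hold and $(p,F)$ has the prescribed parameters. Any pair with these parameters has the same $m_0$ and satisfies (S6) with $t=\tilde\rho_{k+1}(s,0)$. So the pair is unique.

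With (11) and finite spaces, $S_k$ is smooth in $(r,\gamma,F)$ and $\partial_rS_k>0$. The implicit function theorem then gives smoothness in both directions.

Under the Markov condition, backward induction shows that $m_k^+$ and $S_k$ depend on $h_k$ only through $l_k$. One pass of cost $O(K)$ computes every $m_k^+$. For (11), one such pass computes $S_k$ at a given $r$. Equation (S6) has a fixed number of terms, and it is needed only at the subject's own histories $s_0,\ldots,s_{K-1}$. The operation counts follow. ∎
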